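# ASYMPTOTICALLY EXACT MINIMAX ESTIMATION, AT HIGH CONFIDENCE, OF BOUNDED PARTIAL DERIVATIVES OF AN AVERAGE OF DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $X_1,\dots,X_n$ be independent $k$-variate observations whose densities $p_1,\dots,p_n$ are unknown members of a known family $\mathscr F$, and put $\bar p=n^{-1}\sum p_j$. Susarla and Kumar (1975) estimated a partial derivative $\bar p^{(\nu)}(x)$ by a kernel average. Their Theorem 3.1 and its corollaries give smoothness conditions for asymptotic unbiasedness and quadratic mean consistency. For families with bounded derivatives of order $s$, they obtain a mean squared error $O(n^{-2(s-|\nu|)/(2s+k)})$. This leaves two questions. For which families is estimation possible, and what is the best attainable accuracy?

For identically distributed observations, Stone (1980) found the optimal rates on smoothness classes, and Singh (1981) found the exact asymptotic errors of kernel estimators of derivatives. Donoho and Liu (1991) related the minimax rate for a linear functional on a convex class to a modulus of continuity; see Donoho (1994) for Gaussian noise. Juditsky and Nemirovski (2009) treated a class of finite-dimensional convex models, allowing non-identical observations. They proved that affine estimators are minimax at confidence $1-\delta$ within the factor $2\log(2/\delta)/\log(1/(4\delta))$, which exceeds 2. The work closest to ours is that of Polyanskiy and Wu (2021), whose "deterministic setting" covers averages over non-convex families. They determine the minimax mean squared error for a real functional up to constant factors and an additive term of order $1/n$.

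At high confidence, Ma, Verchand and Samworth (2024) give the minimax accuracy for a Hölder density at a point, also up to constant factors. Exact large-deviation constants are known in particular models, such as the regression model of Korostelev (1996). Puhalskii and Spokoiny (1998) give a limit theory for sequences of experiments that satisfy a large deviation principle.

We estimate any finite list of $d$ partial derivatives of $\bar p$, at one or several points, with the error measured in any norm. The only assumption is that the listed derivatives are bounded over $\mathscr F$. No convexity, compactness or further smoothness is required. We define a modulus $\omega$ and prove finite-sample bounds (Theorem 3.1) for the smallest radius $\rho_n(\delta)$ that can be guaranteed with confidence $1-\delta$. For each fixed family and list, they give

$$\rho_n(\delta)=\Big(1+O\Big(\frac{\log\Lambda}{\Lambda}\Big)\Big)\,\omega\Big(\frac{\log(1/\delta)}{n}\Big),\qquad \Lambda=\min\{n,\log(1/\delta)\}.$$

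The minimax accuracy is therefore determined with its exact constant whenever $n\to\infty$ and $\delta\to0$, at any relative speed. The order of the remainder cannot be improved in general, and $\mathscr F$ cannot in general be replaced by its convex hull.

For a single derivative, one kernel average attains this accuracy (Theorem 3.2). In that case we also obtain a necessary and sufficient condition for uniform asymptotic unbiasedness and quadratic mean consistency (Corollary 3.1). For the smoothness classes of Susarla and Kumar, we find the exact high-confidence constant that goes with their rate (Theorem 3.3).

Section 2 contains the definitions and Section 3 the results. Section 4 proves that the required kernels exist. Section 5 discusses sharpness and limitations.

## 2. Notation

Densities and unmarked integrals refer to Lebesgue measure on $R^k$. For a multi-index $\nu$ of order $|\nu|$, $f^{(\nu)}$ is the corresponding partial derivative. Fix points $x_1,\dots,x_d$ and multi-indices $\nu_1,\dots,\nu_d$ such that

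$$h(p)=\big(p^{(\nu_1)}(x_1),\dots,p^{(\nu_d)}(x_d)\big)$$

exists for every $p$ in the non-empty family $\mathscr F$. The quantity to be estimated is $\bar h=h(\bar p)=n^{-1}\sum h(p_j)$. Fix a norm $\|\cdot\|$ on $R^d$, with dual norm $\|\cdot\|_*$. For $d=1$ we use the absolute value.

A *kernel* is any bounded Borel function $K$ on $R^k$, and $\bar K=n^{-1}\sum K(X_j)$ is a *kernel estimator*. The estimators of Susarla and Kumar have this form, but our kernels need not be rescalings of one fixed function.

Let $\rho_n(\delta)$ be the infimum of those $\rho\ge0$ for which some estimator $T$ satisfies

$$P(\|T-\bar h\|>\rho)\le\delta\quad\text{for all }p_1,\dots,p_n\in\mathscr F.\tag{2.1}$$

For $d=1$, let $\rho_n^K(\delta)$ be the same infimum over kernel estimators. Throughout, $L=\log(1/\delta)$ and $\Lambda=\min\{n,L\}$.

Write $\operatorname{rad}(\theta_0,\dots,\theta_d)=\min_c\max_i\|\theta_i-c\|$. Let $\mathscr L$ be the set of tuples $\ell=(\ell_0,\dots,\ell_d)$ of linear forms on $R^d$ with $\sum\ell_i=0$ and $\sum\|\ell_i\|_*\le1$. It is the unit ball of a normed space of dimension $d^2$. Duality for quotient norms gives

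$$\operatorname{rad}(\theta_0,\dots,\theta_d)=\max_{\ell\in\mathscr L}\sum_i\ell_i(\theta_i).\tag{2.2}$$

Let $D(q\|f)=\int q\log(q/f)$. A *scheme* is a finite list $S=(a_\alpha,f_\alpha,q_\alpha)$, where the $a_\alpha$ are positive weights with sum 1, $f_\alpha\in\mathscr F$, and the $q_\alpha$ are arbitrary probability densities. Its *image*, *value* and *cost* are

$$q_S=\sum a_\alpha q_\alpha,\qquad h(S)=\sum a_\alpha h(f_\alpha),\qquad D(S)=\sum a_\alpha D(q_\alpha\|f_\alpha).$$

A scheme describes a sample in which a fraction $a_\alpha$ of the observations has density $f_\alpha$ but happens to look like a sample from $q_\alpha$. For $r>0$ define

$$\omega(r)=\sup\big\{\operatorname{rad}(h(S_0),\dots,h(S_d)):\ q_{S_0}=\dots=q_{S_d},\ \max_iD(S_i)\le r\big\}.\tag{2.3}$$

Schemes are mixed by joining their lists and scaling the weights. Image, value and cost are affine under mixing. The function $\omega$ is non-decreasing, and mixing every $S_i$ with the same zero-cost scheme $(1,f,f)$ shows that

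$$\omega(tr)\ge t\,\omega(r)\quad(0<t\le1),\qquad\text{equivalently}\qquad\omega(tr)\le t\,\omega(r)\quad(t\ge1).\tag{2.4}$$

## 3. Results

Our standing condition on the family is

$$(B)\qquad H=\sup_{p,p'\in\mathscr F}\|h(p)-h(p')\|<\infty.$$

For one derivative, this is weaker than condition $(B_1)$ of Susarla and Kumar, which bounds all derivatives of that order at all points. It implies $\omega\le H$.

Given $r>0$, $\rho>0$ and $\ell\in\mathscr L$, we use kernels $K_0,\dots,K_d$ such that

$$(A_1)\qquad K_0+\dots+K_d\equiv\rho,$$

$$(A_2)\qquad \ell_i(h(S))\le\int K_i\,q_S\quad\text{for every }i\text{ and every scheme }S\text{ with }D(S)\le r.$$

Theorem 4.1 shows that they exist whenever $\rho>\omega(r)$.

To define the estimator, let $L\ge2$, $r=(L+4d^2\log L)/n$ and $\rho>\omega(r)$. Choose a $(1/L)$-net $\mathscr N\subset\mathscr L$ with at most $(3L)^{d^2}$ elements. For each $\ell\in\mathscr N$, choose kernels $K_{\ell,0},\dots,K_{\ell,d}$ satisfying $(A_1)$ and $(A_2)$. Put

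$$\hat C=\{\theta\in R^d:\ \ell_i(\theta)\le\bar K_{\ell,i}\text{ for all }\ell\in\mathscr N,\ 0\le i\le d\}.\tag{3.1}$$

The estimator is the centre of a nearly smallest ball containing $\hat C$.

**THEOREM 3.1.** *Let $\mathscr F$ satisfy $(B)$. For all $n\ge2$ and $0<\delta\le e^{-2}$,*

$$\Big(1-600d\,\frac{\log\Lambda}{\Lambda}\Big)\omega\Big(\frac Ln\Big)-600dH\,\frac{\log\Lambda}{n}\ \le\ \rho_n(\delta)\ \le\ \Big(1+11d^2\,\frac{\log L}{L}\Big)\omega\Big(\frac Ln\Big).\tag{3.2}$$

*If $\omega(1)=0$, then $\omega\equiv0$ and $\rho_n(\delta)=0$. Otherwise*

$$\rho_n(\delta)/\omega(L/n)=1+O(\log\Lambda/\Lambda),\tag{3.3}$$

*with a constant depending only on $d$ and $H/\omega(1)$.*

The last two assertions follow from (3.2) and (2.4), since $\omega(L/n)\ge\omega(1)\Lambda/n$. The two halves of (3.2) are proved in 3a and 3b.

### 3a. Accuracy of the estimator

The following lemma uses the conditioning argument of Csiszár (1984).

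**LEMMA 3.1.** *Let $K$ be a kernel and $l$ a linear form with $l(h(S))\le\int Kq_S$ whenever $D(S)\le r$. Then $P(l(\bar h)>\bar K)\le e^{-nr}$ for all $p_1,\dots,p_n\in\mathscr F$.*

PROOF. Suppose that the event $G=\{l(\bar h)>\bar K\}$ has probability greater than $e^{-nr}$. Let $q_j$ be the density of $X_j$ given $G$. Since $P$ is a product measure,

$$\sum_jD(q_j\|p_j)\le D\big(P(\cdot\mid G)\,\|\,P\big)=-\log P(G)<nr.$$

The scheme $S=(1/n,p_j,q_j)_{j\le n}$ thus has cost at most $r$. But $\int Kq_S=E[\bar K\mid G]<l(\bar h)=l(h(S))$, a contradiction. ∎

PROOF OF THE UPPER BOUND IN (3.2). By Lemma 3.1 and $L\ge2$,

$$P(\bar h\notin\hat C)\le(d+1)(3L)^{d^2}e^{-nr}\le\delta.$$

If $\theta_0,\dots,\theta_d\in\hat C$, then (2.2), the net property and $(A_1)$ give

$$(1-1/L)\operatorname{rad}(\theta_0,\dots,\theta_d)\le\max_{\ell\in\mathscr N}\sum_i\ell_i(\theta_i)\le\max_{\ell\in\mathscr N}\sum_i\bar K_{\ell,i}=\rho.$$

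Put $R=\rho/(1-1/L)$. Any $d+1$ closed balls of radius $R$ centred in $\hat C$ have a common point. By Helly's theorem all of them do, so $\hat C$ lies in a ball of radius $R$.

For $\eta>0$, let $T$ be the first member of a fixed dense sequence in $R^d$ whose closed ball of radius $R+\eta$ contains $\hat C$. This $T$ is measurable, because the right-hand sides in (3.1) for which containment in a given ball fails form the projection of a $\sigma$-compact set. It satisfies (2.1) with radius $R+\eta$. Letting $\eta\downarrow0$ and $\rho\downarrow\omega(r)$, and using (2.4), we get

$$\rho_n(\delta)\le\frac{1+4d^2\log L/L}{1-1/L}\,\omega(L/n)\le\Big(1+11d^2\frac{\log L}L\Big)\omega(L/n).\qquad∎$$

### 3b. A lower bound for all estimators

We may assume $H>0$. Fix $r>0$ and schemes $S_i=(a_{i\alpha},f_{i\alpha},q_{i\alpha})$, $0\le i\le d$, with a common image $q$ and costs at most $r$. Choose $\ell\in\mathscr L$ attaining (2.2) for their values.

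Draw $X$ from $q$. Given $X$, draw labels $I_0,\dots,I_d$ independently, with $P(I_i=\alpha\mid X)=a_{i\alpha}q_{i\alpha}(X)/q(X)$. Then $P(I_i=\alpha)=a_{i\alpha}$, and $X$ has density $q_{i\alpha}$ given $I_i=\alpha$. Put

$$u_i=\log\frac{q_{iI_i}(X)}{f_{iI_i}(X)},\qquad z=\sum_i\ell_i\big(h(f_{iI_i})\big).$$

These variables satisfy

$$Eu_i\le r,\qquad Ee^{-u_i}\le1,\qquad|z|\le H,\qquad Ez=\operatorname{rad}(h(S_0),\dots,h(S_d))\in[0,\omega(r)].\tag{3.4}$$

The first step is the usual change of measure of large deviation theory.

**LEMMA 3.2.** *Suppose that $T$ satisfies (2.1). Let $(U_0,\dots,U_d,Z)$ be the sum of $n'\le n$ independent copies of $(u_0,\dots,u_d,z)$. Then, for every real $v$,*

$$P\big(\max_iU_i\le v,\ Z>n\rho\big)\le(d+1)e^v\delta.$$

PROOF. Add $n-n'$ independent observations from a fixed $f\in\mathscr F$ to the $n'$ copies of $X$, and apply $T$. With $I_{ij}$ the $j$th copy of $I_i$, put

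$$\bar h_i=n^{-1}\Big\{\sum_{j\le n'}h(f_{iI_{ij}})+(n-n')h(f)\Big\}.$$

Since $\sum\ell_i=0$, we have $Z/n=\sum\ell_i(\bar h_i-T)\le\max_i\|\bar h_i-T\|$.

Fix $i$ and condition on $(I_{ij})_{j\le n'}$. The sample then has likelihood ratio $e^{U_i}$ with respect to a product of members of $\mathscr F$ for which the estimand is $\bar h_i$. Hence $P(U_i\le v,\ \|\bar h_i-T\|>\rho)\le e^v\delta$. Summing over $i$ proves the lemma. ∎

Next we show that the modulus itself controls the fluctuations of $z$.

**LEMMA 3.3.** *The variance $\sigma^2$ of $z$ is at most $36\,\omega(r)^2/r+12H\omega(r)$.*

PROOF. Assume $\sigma>0$. Put $t=\min\{\sqrt r/\sigma,\,1/(2H)\}$ and $W=1+t(z-Ez)$. Then $0\le W\le2$, $EW=1$ and $E(W-1)^2\le r$.

Reweight the law of $(X,I_0,\dots,I_d)$ by $W$. The new law of $(I_i,X)$ defines a scheme $S_i'$ with the same densities $f_{i\alpha}$, and these schemes have a common image. The cost of $S'_i$ is at most the relative entropy of that law with respect to the joint density $a_{i\alpha}f_{i\alpha}(y)$. By the conditional Jensen inequality,

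$$D(S_i')\le E[W\log W]+E[Wu_i]\le2r+E[(W-1)u_i].$$

For real $u$,

$$(W-1)u\le\tfrac12(W-1)^2+\min\{u^2,|u|\},\qquad\min\{u^2,|u|\}\le3(u+e^{-u}-1).$$

By (3.4), $D(S_i')\le2r+r/2+3r\le6r$. Therefore

$$t\sigma^2\le E[Wz]=\sum_i\ell_i(h(S_i'))\le\omega(6r)\le6\omega(r).$$

Either value of $t$ gives the result. ∎

We must now bound the probability in Lemma 3.2 from below. Normal approximation is not available, since the laws of the $u_i$ vary with $n$ and need not have second moments. Instead we draw a much longer sample and select a representative part of it from a short list of candidates. The selection uses the following theorem.

**LEMMA 3.4** (Stromquist and Woodall (1985)). *Given $\tau$ non-atomic probability measures on a compact interval and $a\in[0,1]$, there is a union of at most $\tau$ intervals to which each measure gives mass $a$.*

PROOF OF THE LOWER BOUND IN (3.2). Put $\lambda=\log\Lambda/\Lambda$. We may assume $600d\lambda<1$, which together with $\Lambda\ge2$ implies $\Lambda>3000d$. Let $T$ satisfy (2.1), and use the preceding construction with

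$$r=(1-100d\lambda)L/n\ \ge\ L/(2n).$$

Put

$$m=\lfloor n/\Lambda\rfloor,\quad B=\lfloor n/m\rfloor,\quad N=\lceil\Lambda^5\rceil,\quad\tau=d+3,\quad\beta=H+n\omega(r)/\Lambda.$$

Then $B\le2\Lambda$, $n(1-1/\Lambda)\le Bm\le n$ and $\tau\le4d$.

*Step 1: a long sample.* Divide $Nm$ independent copies of $(u_0,\dots,u_d,z)$ into $N$ blocks of length $m$. Let $U_{ib}$ and $Z_b$ be the sums over block $b$, and put $V_{ib}=\min\{U_{ib},L\Lambda\}$.

By (3.4), $EU_{ib}\le mr\le L/\Lambda$ and $P(U_{ib}<-t)\le e^{-t}$. The negative part of $U_{ib}$ thus has mean at most 1 and second moment at most 2, so

$$EV_{ib}^2\le L\Lambda(L/\Lambda+1)+2\le3L^2.$$

Since $m/r\le2(n/\Lambda)^2$, Lemma 3.3 gives $\operatorname{var}Z_b\le72\beta^2$. Also $EZ_b\le\beta$ and $|z-Ez|\le2\beta$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives

$$E\exp\{(Z_b-EZ_b)/(2\beta)\}\le e^{18},\qquad\text{so that}\qquad P(Z_b>50\beta\log\Lambda)\le\Lambda^{-6}.$$

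Consider the event on which, for all $i$ and $b$,

$$\frac BN\sum_bV_{ib}\le nr+\frac L\Lambda,\qquad\frac BN\sum_bZ_b\ge Bm\,Ez-\beta,\tag{3.5}$$

$$V_{ib}\ge-6\log\Lambda,\qquad Z_b\le50\beta\log\Lambda.\tag{3.6}$$

By Chebyshev's inequality, (3.5) fails with probability at most $12(d+1)/\Lambda+288/\Lambda^3$. By the union bound, (3.6) fails with probability at most $2(d+2)/\Lambda$. So the event has probability at least $1/2$.

*Step 2: selection.* Fix an outcome in this event. Regard $b\mapsto V_{ib}$ and $b\mapsto Z_b$ as $d+2$ step functions on $[0,N]$, constant on the cells $(b-1,b)$. Add constants to make them positive, normalize them, and apply Lemma 3.4 to these densities and the uniform density, with $a=B/N$. This gives a union $F$ of at most $\tau$ intervals, of total length $B$, over which each original step function has $B/N$ times its total integral.

Let $J$ index the cells contained in one of these intervals. Then $|J|\le B$, and at most $2\tau$ other cells meet $F$ in positive length. By (3.5) and (3.6),

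$$\sum_{b\in J}V_{ib}\le v:=nr+L/\Lambda+12\tau\log\Lambda\qquad(0\le i\le d),$$

$$\sum_{b\in J}Z_b\ge\zeta:=Bm\,Ez-\beta-100\tau\beta\log\Lambda.$$

Since $\log\Lambda\le\lambda L$, we have $v\le L$. For $b\in J$ it follows that $V_{ib}\le L+6B\log\Lambda<L\Lambda$, and hence $V_{ib}=U_{ib}$.

*Step 3: counting.* The set $J$ is a union of at most $\tau$ runs of consecutive integers. It therefore has at most $(N+1)^{2\tau}\le\Lambda^{12\tau}$ possible values. So some non-random $J$ with $|J|\le B$ satisfies

$$P\Big(\max_i\sum_{b\in J}U_{ib}\le v,\ \sum_{b\in J}Z_b\ge\zeta\Big)\ge\tfrac12\Lambda^{-12\tau}.$$

These are sums of $m|J|\le n$ independent copies. If $\zeta>n\rho$, Lemma 3.2 gives

$$L\le nr+L/\Lambda+24\tau\log\Lambda+\log(2d+2)\le nr+98d\lambda L<L,$$

which is impossible. Hence

$$\rho\ge\zeta/n\ge(1-1/\Lambda)Ez-401d\{\lambda\,\omega(r)+H\log\Lambda/n\}.$$

The supremum of $Ez$ over the schemes is $\omega(r)$, and $\omega(r)\ge(1-100d\lambda)\omega(L/n)$ by (2.4). Therefore

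$$\rho\ge(1-502d\lambda)\,\omega(L/n)-401dH\log\Lambda/n.$$

This completes the proof of Theorem 3.1. ∎

### 3c. Asymptotic unbiasedness and quadratic mean consistency

For the rest of Section 3, let $d=1$ and $h(p)=p^{(\nu)}(x)$. A single kernel then suffices.

**THEOREM 3.2.** *Let $d=1$, let $(B)$ hold, and let $r>0$ and $\rho>\omega(r)$. There is a kernel $K$ such that, for all $n$, all $p_1,\dots,p_n\in\mathscr F$ and all $t\ge1$,*

$$|E\bar K-\bar p^{(\nu)}(x)|\le\rho,\qquad P\big(|\bar K-\bar p^{(\nu)}(x)|>(2t-1)\rho\big)\le2e^{-tnr}.\tag{3.7}$$

*Consequently $\rho_n^K(\delta)\le\omega((L+\log2)/n)$. If $\omega(1)>0$, then $\rho_n^K(\delta)/\rho_n(\delta)=1+O(\log\Lambda/\Lambda)$ as $\Lambda\to\infty$.*

PROOF. Take $\ell_0(\theta)=\theta/2=-\ell_1(\theta)$, choose $K_0,K_1$ satisfying $(A_1)$ and $(A_2)$, and put $K=K_0-K_1$. Since $2K_0=\rho+K$ and $2K_1=\rho-K$, the quantity $e(S)=\int Kq_S-h(S)$ satisfies $|e(S)|\le\rho$ whenever $D(S)\le r$. The schemes $S^0=(1,f,f)$ give the bound on the bias.

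If $D(S)\le tr$, mix $S$ and $S^0$ with weights $1/t$ and $1-1/t$. The mixture has cost at most $r$, so

$$|e(S)|\le t\rho+(t-1)|e(S^0)|\le(2t-1)\rho.$$

Lemma 3.1, with $tr$ in place of $r$ and the kernels $\pm K+(2t-1)\rho$, now gives the tail bound. For the last two assertions take $t=1$ and $nr=L+\log2$, and use (2.4) and (3.3). ∎

Integrating (3.7) with $r=1/n$ gives

$$E\,|\bar K-\bar p^{(\nu)}(x)|^2\le(1+24/e)\rho^2\le10\rho^2.\tag{3.8}$$

**COROLLARY 3.1.** *Let $d=1$ and let $(B)$ hold. The following are equivalent, where "uniformly" refers to $p_1,\dots,p_n\in\mathscr F$.*

(i) *Some sequence of estimators of $\bar p^{(\nu)}(x)$ is uniformly consistent in probability.*

(ii) *$\omega(r)\to0$ as $r\to0$.*

(iii) *Some sequence of kernel estimators is uniformly asymptotically unbiased and uniformly consistent in quadratic mean.*

(iv) *The map $p\mapsto p^{(\nu)}(x)$ is uniformly continuous, for the $L_1$ distance, on the convex hull of $\mathscr F$.*

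PROOF. By Theorem 3.1 there is a fixed $L$ with $\rho_n(e^{-L})\ge\omega(L/n)/2$ for all $n\ge L$. So (i) implies (ii). By (3.8), (ii) implies (iii), and (iii) clearly implies (i).

Under (iii), for each $\eta>0$ some kernel satisfies $|\int Kp-h(p)|\le\eta$ on $\mathscr F$, and hence on its convex hull. There $|h(p)-h(p')|\le2\eta+\|K\|_\infty\|p-p'\|_1$, which gives (iv).

Finally, Pinsker's and Jensen's inequalities give $\|q_S-\sum a_\alpha f_\alpha\|_1\le\sqrt{2D(S)}$. The two values in (2.3) are thus values of $h$ at members of the convex hull within distance $2\sqrt{2r}$ of each other. So (iv) implies (ii). ∎

NOTE. Continuity criteria for consistency with identically distributed data go back to Le Cam and Schwartz (1960). Corollary 3.1 of Susarla and Kumar assumes continuity at $x$ for each density separately. That is not enough for uniformity over the family. For $\nu=0$, the continuous densities bounded by 1 satisfy their conditions on $\mathscr F$, but narrow spikes at $x$ violate (iv).

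**COROLLARY 3.2.** *Let $d=1$, let $(B)$ hold, and let $R_n$ be the minimax mean squared error for $\bar p^{(\nu)}(x)$. There is an absolute constant $C$ such that, for all $n$,*

$$R_n\le10\,\omega(1/n)^2\le C\,(R_n+H^2/n^2).$$

PROOF. The first inequality follows from (3.8). Fix $L_0\ge2$ with $600\log L_0/L_0\le1/2$. For $n\ge L_0$, combine (3.2) at $L=L_0$ with Chebyshev's bound $\rho_n(e^{-L_0})^2\le e^{L_0}R_n$. For $n<L_0$, use $\omega\le H\le L_0H/n$. ∎

### 3d. The rate of convergence and its constant

For an integer $s>|\nu|$, write $[f]_s=\max_{|\alpha|=s}\sup|f^{(\alpha)}|$. Given $A,M>0$, let $\mathscr F_s$ consist of all densities $p\in C^s(R^k)$ with $[p]_s\le A$ and $p(x)\le M$. These are the conditions behind the rate of Susarla and Kumar. Put

$$M_0=\sup_{p\in\mathscr F_s}p(x),\qquad\gamma=\frac{s-|\nu|}{2s+k}.$$

Let $\kappa$ be the least constant such that

$$|\psi^{(\nu)}(0)|\le\kappa\,[\psi]_s^{1-2\gamma}\|\psi\|_2^{2\gamma}\quad\text{for all compactly supported }\psi\in C^s(R^k).\tag{3.9}$$

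**THEOREM 3.3.** *For $\mathscr F=\mathscr F_s$, condition $(B)$ holds, $\kappa$ is finite, and $\omega(r)\sim\kappa A^{1-2\gamma}(2M_0r)^\gamma$ as $r\to0$. Hence, if $\delta\to0$ and $\log(1/\delta)/n\to0$,*

$$\rho_n(\delta)\sim\rho_n^K(\delta)\sim\kappa A^{1-2\gamma}\Big(\frac{2M_0\log(1/\delta)}n\Big)^\gamma.$$

REMARK. Corollary 3.2 then recovers the order $n^{-2\gamma}$ of the mean squared error. Extremal problems like (3.9) are familiar from optimal recovery; see Donoho (1994), and Korostelev and Nussbaum (1999) for the uniform-norm risk of density estimators.

PROOF. Take $x=0$. Taylor's formula and the equivalence of norms on polynomials give, for $|\alpha|<s$ and $t>0$,

$$|f^{(\alpha)}(y)|\le c\Big(t^{-|\alpha|-k}\int_{|y'-y|\le t}|f(y')|\,dy'+t^{s-|\alpha|}[f]_s\Big),\tag{3.10}$$

where $c=c(k,s)$. So $(B)$ holds, and the members of $\mathscr F_s$ are uniformly bounded and uniformly Lipschitz. Applying the Cauchy–Schwarz inequality in (3.10) and optimizing over $t$ shows that $\kappa<\infty$.

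The family $\mathscr F_s$ is convex and relative entropy is jointly convex. Hence

$$\omega(r)=\tfrac12\sup\{h(p)-h(p'):\ p,p'\in\mathscr F_s,\ D(q\|p)\le r\text{ and }D(q\|p')\le r\text{ for some density }q\}.$$

*Upper bound.* For such $p,p'$, Jensen's inequality gives $\int\sqrt{pp'}\ge e^{-r}$, so $\int(\sqrt p-\sqrt{p'})^2\le2r$. The function $\psi=(p-p')/2$ satisfies

$$[\psi]_s\le A,\qquad\psi^2\le\max\{p,p'\}\,(\sqrt p-\sqrt{p'})^2.$$

Thus $\|\psi\|_2^2=O(r)$. By (3.10), all derivatives of $\psi$ of order less than $s$ tend to zero uniformly as $r\to0$.

Given $\eta>0$, fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 near 0, and supported in a ball on which all members of $\mathscr F_s$ are at most $M_0+\eta$. Then $[\chi\psi]_s\le A+o(1)$ and $\|\chi\psi\|_2^2\le2(M_0+\eta)r$. Apply (3.9) to $\chi\psi$, and let $r\to0$ and then $\eta\to0$.

*Lower bound.* We first construct a density $q\in C^s$ with $[q]_s<A$, with $q(0)<M_0$ arbitrarily close to $M_0$, and with all derivatives of order $s$ vanishing at 0.

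Let $\phi$ be a smooth compactly supported density, and put $\phi_R=R^{-k}\phi(\cdot/R)$. Take a member of $\mathscr F_s$ whose value at 0 is near $M_0$, and mix in a small proportion of $\phi_R$ with $R$ large. The resulting density $f$ has the first two properties.

Let $Q$ be the homogeneous term of degree $s$ in the Taylor polynomial of $f$ at 0. Let $\chi_0:R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For small $t>0$, put $\chi_t(y)=\chi_0(\log|y|/\log t)$, with $\chi_t(0)=1$. This function equals 1 near 0 and vanishes for $|y|\ge t$. Its derivatives of order $j\ge1$ are $O(|y|^{-j}/|\log t|)$. So for $|\alpha|=s$, uniformly on $|y|\le t$,

$$(f-\chi_tQ)^{(\alpha)}=(1-\chi_t)f^{(\alpha)}(0)+o(1)\qquad(t\to0),$$

and the left side vanishes at 0. For small $t$, the function $f-\chi_tQ$ is non-negative and has integral $1+o(1)$. Normalizing it gives $q$.

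Next choose a compactly supported $\psi\in C^s$ that is nearly extremal in (3.9). Subtracting $\phi_R\int\psi$ with $R$ large makes its integral zero and changes the quantities in (3.9) arbitrarily little. The ratio of the two sides of (3.9) is invariant under dilations and non-zero scalar multiples. We may therefore assume that $\int\psi=0$, $[\psi]_s=\|\psi\|_2=1$ and $\psi^{(\nu)}(0)\ge\kappa-\eta$.

For $0<A'<A$ and small $\varepsilon$, the functions $p_\pm=q\pm A'\varepsilon^s\psi(\cdot/\varepsilon)$ belong to $\mathscr F_s$. They satisfy

$$D(q\|p_\pm)\sim\frac{A'^2\varepsilon^{2s+k}}{2q(0)},\qquad\tfrac12\{h(p_+)-h(p_-)\}\ge(\kappa-\eta)A'\varepsilon^{s-|\nu|}.$$

Choose $\varepsilon$ by $A'^2\varepsilon^{2s+k}=2(1-\eta)q(0)r$, so that both divergences are at most $r$ for small $r$. Let $r\to0$, and then $\eta\to0$, $A'\to A$ and $q(0)\to M_0$. This proves the formula for $\omega$. The last assertion follows from Theorems 3.1 and 3.2. ∎

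## 4. Existence of the kernels

We return to general $d$. Obtaining estimators by convex duality follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021). The trimming step below takes the place of their compactness assumptions.

**THEOREM 4.1.** *Let $(B)$ hold. For every $r>0$, $\rho>\omega(r)$ and $\ell\in\mathscr L$, there are kernels satisfying $(A_1)$ and $(A_2)$.*

PROOF. To any schemes $S_0,\dots,S_d$ of cost at most $r$, with possibly different images, associate

$$\Delta_i=q_{S_i}-q_{S_0}\quad(1\le i\le d),\qquad t=\sum_{i=0}^d\ell_i(h(S_i))\le H.$$

The points $(\Delta_1,\dots,\Delta_d,t)$ form a convex set $\mathscr C\subset L_1^d\times R$. We first show that $t\le\rho$ when $\sum\|\Delta_i\|_1$ is small.

Put $q=\min_iq_{S_i}$ and $\int q=1-\varepsilon$. Then $\varepsilon\le\sum\|\Delta_i\|_1$, and we assume $\varepsilon<1$. Let $S=(a_\alpha,f_\alpha,q_\alpha)$ be any one of the $S_i$. Put $\varphi=q/q_S\in[0,1]$, with $0/0=0$, and $b_\alpha=\int\varphi q_\alpha$. Then $\sum a_\alpha b_\alpha=1-\varepsilon$. Omitting terms with $b_\alpha=0$, form the trimmed scheme

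$$\tilde S=\Big(\frac{a_\alpha b_\alpha}{1-\varepsilon},\ f_\alpha,\ \frac{\varphi q_\alpha}{b_\alpha}\Big).$$

Its image is $q/(1-\varepsilon)$, whichever $S_i$ was used. Also $h(S)=(1-\varepsilon)h(\tilde S)+\varepsilon\theta$ for some $\theta$ in the convex hull of $h(\mathscr F)$, so $\|h(S)-h(\tilde S)\|\le\varepsilon H$.

Let $\mathcal E(b)=-b\log b-(1-b)\log(1-b)$. Jensen's inequality gives

$$\int(1-\varphi)q_\alpha\log\frac{q_\alpha}{f_\alpha}\ge\int(1-\varphi)q_\alpha\log\frac{(1-\varphi)q_\alpha}{f_\alpha}\ge(1-b_\alpha)\log(1-b_\alpha).$$

Therefore

$$b_\alpha D\Big(\frac{\varphi q_\alpha}{b_\alpha}\Big\|f_\alpha\Big)\le\int\varphi q_\alpha\log\frac{q_\alpha}{f_\alpha}-b_\alpha\log b_\alpha\le D(q_\alpha\|f_\alpha)+\mathcal E(b_\alpha).$$

By concavity of $\mathcal E$, $D(\tilde S)\le r_\varepsilon:=(r+\mathcal E(\varepsilon))/(1-\varepsilon)$. Now (2.2)–(2.4) give

$$t\le(r_\varepsilon/r)\,\omega(r)+\varepsilon H,$$

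and the right side tends to $\omega(r)<\rho$ as $\varepsilon\to0$. So there is an $\varepsilon_0>0$ such that $t\le\rho$ whenever $\sum\|\Delta_i\|_1\le\varepsilon_0$.

Since $t\le H$ always, $\mathscr C$ is disjoint from the open convex cone

$$\Big\{(\Delta_1,\dots,\Delta_d,t):\ t>\rho+(H/\varepsilon_0)\sum\|\Delta_i\|_1\Big\},$$

whose vertex is $(0,\dots,0,\rho)$. By the Hahn–Banach theorem, the two sets are separated by a non-zero functional $at-\sum\int g_i\Delta_i$, with bounded Borel $g_i$, which is larger on the cone. It is bounded below there, so $a>0$, and we take $a=1$. Its infimum on the cone is then $\rho$, its value at the vertex.

With $g_0=-(g_1+\dots+g_d)$, we obtain

$$\sum_{i=0}^d\Big\{\ell_i(h(S_i))-\int g_iq_{S_i}\Big\}\le\rho$$

for all schemes of cost at most $r$. The $S_i$ vary independently, so the suprema $c_i$ of the separate terms, which are finite, satisfy $\sum c_i\le\rho$. The kernels

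$$K_i=g_i+c_i+\frac{\rho-\sum_jc_j}{d+1}$$

satisfy $(A_1)$ and $(A_2)$. ∎

## 5. Final Remarks

Three examples with $d=1$ explain the form of Theorem 3.1. Let $\phi_0,\phi_1,\phi_2$ be smooth densities with disjoint supports, such that $h(\phi_1)=1$ and $h(\phi_0)=h(\phi_2)=0$.

(1) *The order $\log\Lambda/\Lambda$ in (3.3) is best possible.* Let $\mathscr F=\{(1-\theta)\phi_0+\theta\phi_1:0\le\theta\le1\}$. Taking the image $(\phi_0+\phi_1)/2$ gives

$$\omega(r)\ge\tfrac12(1-e^{-2r})^{1/2}.$$

The proportion of observations in the support of $\phi_1$ is unbiased, with variance at most $1/(4n)$. Apply the Berry–Esseen inequality, or Chebyshev's inequality when the variance is small. This gives $\limsup_n\sqrt n\,\rho_n(\delta)\le z_\delta/2$, where $z_\delta$ is the upper $\delta/2$ quantile of the standard normal law. Hence

$$\limsup_{n\to\infty}\frac{\rho_n(\delta)}{\omega(L/n)}\le\frac{z_\delta}{\sqrt{2L}}=1-(1+o(1))\frac{\log L}{4L}\qquad(L\to\infty).$$

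(2) *The problem does not reduce to the convex hull.* For $\mathscr F=\{\phi_0,\phi_1\}$, the same proportion equals $\bar h$ exactly, and $\omega\equiv0$. The convex hull is the family in (1), whose modulus is positive.

(3) *An additive term of order at least $H/n$ is needed in (3.2).* Let $\delta\le1/n$ and $\varepsilon=\delta/n$. Let $\mathscr F$ consist of $f_i=(1-\varepsilon)\phi_i+\varepsilon\phi_2$ for $i=0,1$. With probability at least $1-\delta$, every observation identifies its density, so $\rho_n(\delta)=0$. With $t=L/(n\log(n/\delta))$, the two schemes

$$\{(1-t,f_0,f_0),\ (t,f_i,\phi_2)\},\qquad i=0,1,$$

have a common image and cost $L/n$. Thus $\omega(L/n)\ge tH/2\ge H/(4n)$.

The proofs of Theorems 3.1, 3.2 and 4.1 use only the boundedness of $h$. They apply to $n^{-1}\sum h(p_j)$ for any bounded map $h:\mathscr F\to R^d$ and any $\sigma$-finite dominating measure.

The kernels depend on $\mathscr F$, $n$ and $\delta$, and Section 4 proves their existence without giving a formula. The numerical constants have not been optimized. We do not obtain the exact constant for fixed $\delta$ or for mean squared error, and we do not treat asymptotic normality.
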